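# Clustered Sampling Designs for Kriging with an Unknown Variogram

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A spatial survey must spread its sites in order to predict well, and must cluster some of them in order to learn the variogram. We determine the worst-case cost of this conflict, up to logarithmic factors, for $n$ sites in a cube of volume $n$ in dimension $d\ge2$. The field is Gaussian and isotropic, with a nugget effect and a covariance that decays exponentially and is Hölder continuous at the origin. No parametric form is assumed. Nested clusters with $N$ sites estimate the whole variogram at the rate $N^{-1/2}$. A two-stage survey that spends about $n^{2/3}$ sites on them comes within $n^{-1/3}$ of the mean square error of kriging with the true variogram on its optimal design. If the constants defining the class are large enough, no sequential survey does better, even on a certain one-parameter subfamily. For designs fixed in advance and compared with the regular grid, the corresponding orders are $n^{1/2}$ and $n^{-1/2}$, and close pairs are worse by a power of $n$.

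*Key words:* cluster, isotropy, kriging, minimax rate, sampling design, variogram

## 1. Introduction

The variogram enters a geostatistical survey twice: it determines where the samples should be taken, and how they should be weighted. It usually has to be estimated from the survey itself. Evenly spread sites suit prediction, but contain no pairs at the short lags on which prediction depends.

Menezes *et al.* (2008) name this need for short-range information, and the cost of meeting it everywhere, as one origin of clustered data. They take the clusters as given and reweight a kernel estimator to compensate for them. Their discussion leads to an earlier question. If the clusters are ours to place, how many sites should they receive, what form should they take, and how much accuracy is finally lost by not knowing the variogram?

We answer this question at the level of minimax rates, ignoring logarithms, for a nonparametric class of short-memory isotropic Gaussian fields with a nugget effect. The main benchmark is a surveyor who knows the variogram, uses the best design for it and then kriges. The excess error over this benchmark is of order $n^{-1/3}$. Two stages attain this order and further stages cannot improve it. The same order is already forced by one unknown parameter, so the absence of a parametric model costs only logarithms.

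Section 2 reviews earlier work and describes the design and the estimator. Section 3 lists the assumptions. The results are stated in section 4 and proved in section 5.

## 2. Sampling designs and variogram estimators

Let $Z(x)=\beta+S(x)$, where $\beta$ is an unknown constant and $S$ is centred, with covariance $C(\|x-y\|)$. A measurement at $x_i$ returns $Y_i=Z(x_i)+e_i$, with an error of variance $\tau$. The semivariogram is
$$\gamma(u)=\tau+C(0)-C(u)\quad(u>0),\qquad \gamma(0)=0 .$$

The region $D=[0,\lambda]^d$ consists of $n=\lambda^d$ unit cells. A *design* $X$ is a finite list of sites in $D$, with repetitions allowed. Its average simple kriging variance, and the best value for $n$ sites, are
$$\mathrm{AKV}(X,\gamma)=\frac1n\int_D\mathrm{Var}[Z(x)\mid Y_X]\,dx,\qquad \mathrm{AKV}^*(\gamma)=\min_{|X|=n}\mathrm{AKV}(X,\gamma).$$

A *survey* chooses $n$ sites, each of which may depend on earlier measurements and on independent randomization, and returns a map $\hat Z$. It is *one-stage* if the sites do not depend on the measurements. Its error is
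$$\mathrm{MSE}(\gamma)=\frac1n\,E\int_D\{\hat Z(x)-Z(x)\}^2dx .$$
A site is *clustered* if another site lies at distance less than $1/10$. We write $\nu$ for the number of clustered sites.

Design for kriging with an estimated variogram has mainly been studied numerically, within parametric models. Zimmerman (2006) and Zhu & Stein (2006) obtain well-spread designs with a few closely spaced sites. Diggle & Lophaven (2006) and Chipeta *et al.* (2017) add close pairs to a regular or inhibitory design. Lark & Marchant (2018) suggest using about 10% of the sites in this way, and Marchant & Lark (2006) consider sampling in phases.

The asymptotic literature treats given sampling schemes. Putter & Young (2001) give conditions under which the effect of covariance estimation on kriging is negligible. Bachoc (2014) studies parametric estimation on perturbed grids. Siviero *et al.* (2022) bound the excess risk of nonparametric plug-in kriging trained on a regular grid. We know of no earlier minimax rate in which the optimization runs over the design as well as the predictor.

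Our clusters are transects at geometrically decreasing spacings. Let $k\ge4$ and $R$ be powers of two, and put $h_l=2^{-l}R$ and $p_l=\min(2^l,k)$. For $l=1,\dots,L$, level $l$ consists of $k/p_l$ straight transects, each with $2p_l$ sites at spacing $h_l$. Distinct transects are at least $R$ apart. This *nested design* has $N=2kL$ sites.

For $0\le j\le p_l$, let $\hat\gamma_l(jh_l)$ be the average over the transects of level $l$ of the Matheron (1963) estimator
$$\frac1{2p_l}\sum_{i=1}^{p_l}(Y_{i+j}-Y_i)^2 .$$
For $u_{\min}\le u\le R/2$, write $u_l=h_l\lfloor u/h_l\rfloor$, so that $u_0=0$. Let $l(u)$ be the largest $l\le L$ with $u\le kh_l$, and define
$$\hat\gamma(u)=\sum_{l=1}^{l(u)}\{\hat\gamma_l(u_l)-\hat\gamma_l(u_{l-1})\}.\tag{1}$$
At other positive lags, use the value at the nearer end of $[u_{\min},R/2]$.

Nested sampling goes back to Youden & Mehlich (1937); see also Pettitt & McBratney (1993). The telescoping sum in (1) is the device behind multilevel Monte Carlo (Giles, 2008).

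## 3. Assumptions

Fix $d\ge2$, $\alpha\in(0,2]$ and $M\ge1$.

- (A1) $S$ is a Gaussian field on $\mathbb R^d$. The errors are independent $N(0,\tau)$ variables, independent of $S$.
- (A2) $\tau$ and $C(0)$ belong to $[1/M,M]$.
- (A3) $|C(u)|\le Me^{-u/M}$ for all $u\ge0$.
- (A4) $C(0)-C(u)\le Mu^\alpha$ for all $u\ge0$.

Let $\mathcal G$ be the class of all valid semivariograms satisfying (A2)–(A4). For suitable $\alpha$ and $M$ it contains any given spherical, exponential, Matérn or Gaussian model with a nugget. Hole effects are allowed. Any other fixed sampling density reduces to ours by a change of the unit of length.

The last condition specifies the nested design.

- (A5) $R$ is the least power of two with $R\ge2M\log k$; $u_{\min}=k^{-1/\alpha}$; and $L$ is the least integer with $h_L\le u_{\min}/k$.

Thus $N\asymp k\log k$. There are at most $k+L$ transects, each shorter than $2R$, so they fit into $D$ for the values of $k$ used below.

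Constants implied by $\lesssim$ depend only on $d,\alpha,M$, and on the bounds $N_0,Q$ where these appear. Statements involving $n$ hold for all large $n$. Upper bounds hold for every $\beta$, and lower bounds hold even if $\beta=0$ is known.

## 4. Main results

**Theorem 1.** *Assume (A1)–(A5). With probability at least $1-k^{-2}$,*
$$\sup_{u>0}|\hat\gamma(u)-\gamma(u)|\lesssim k^{-1/2}(\log k)^{5/2}\asymp N^{-1/2}(\log N)^3 .$$

*Remark 1.* Up to logarithms, this is the rate for a single unknown scale factor. For comparison, the best mean square error in Menezes *et al.* (2008) has order $N^{-8/9}$, at one lag and with three derivatives. Their sites are drawn from a fixed density, and their field need not be Gaussian.

### 4.1. Comparison with the optimal design

Consider the following two-stage survey.

1. Observe the nested design. Compute $\hat\gamma$ and the average $\hat\beta$ of the level 1 measurements.
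2. In a fixed countable dense subset of $\mathcal G$, choose $\tilde\gamma$ minimizing the uniform distance to $\hat\gamma$ to within $1/k$.
3. Take an optimal $n$-site design $X$ for $\tilde\gamma$, delete any $N$ of its sites, and observe the rest.
4. Krige from these $n-N$ observations, using $\hat\beta$ and $\tilde\gamma$.

**Theorem 2.** *Assume (A1)–(A5). For any survey, put $r=\sup_{\gamma\in\mathcal G}\{\mathrm{MSE}(\gamma)-\mathrm{AKV}^*(\gamma)\}$. There is a constant $M_0=M_0(d,\alpha)$ such that the following hold.*

*(i) The two-stage survey with $k\asymp n^{2/3}$ has $r\lesssim n^{-1/3}(\log n)^{d+3}$.*

*(ii) If $M\ge M_0$, every survey has $r\gtrsim(n\log n)^{-1/3}$. This remains true when $\mathcal G$ is replaced by a certain one-parameter subfamily, not depending on $n$.*

*(iii) If $M\ge M_0$, there is $r_0>0$ such that any survey with $r\le r_0$ is not one-stage and satisfies, for some $\gamma\in\mathcal G$,*
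$$\frac1{r^2\log n}\lesssim E\nu\lesssim nr .$$

Hence a survey attaining the optimal rate must, for some variogram in the class, cluster $n^{2/3}$ sites up to logarithms.

### 4.2. Comparison with a prescribed design

Often a layout has already been chosen, and all sites must be fixed in advance. Using that layout as $X$ in step 3 gives a one-stage survey.

**Theorem 3.** *Assume (A1)–(A5).*

*(i) Let $X$ have $n$ sites, at most $N_0$ in each cell. With $k\asymp n^{1/2}(\log n)^{d+2}$, the one-stage survey satisfies*
$$\sup_{\gamma\in\mathcal G}\{\mathrm{MSE}(\gamma)-\mathrm{AKV}(X,\gamma)\}\lesssim n^{-1/2}(\log n)^{d+3}.$$

*(ii) Let $M\ge M_0$, and let $X_0$ be the grid of cell centres. For every fixed $n$-site design and every predictor,*
$$\sup_{\gamma\in\mathcal G}\{\mathrm{MSE}(\gamma)-\mathrm{AKV}(X_0,\gamma)\}\gtrsim\frac\nu n+\frac1{1+\nu}\gtrsim n^{-1/2}.$$

*(iii) If, moreover, each site has at most $Q$ others within distance $1/10$, the supremum in (ii) is $\gtrsim n^{-s/(2s+1)}$, where $s=d+2\alpha$.*

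*Remark 2.* By (ii), no fixed percentage of clustered sites is asymptotically optimal in this comparison. By (iii), neither is any number of close pairs. Constants are not evaluated, so this does not contradict numerical recommendations for small surveys.

*Remark 3.* The lower bounds concern the worst case. They use weakly correlated fields of short range, with a hole effect in theorem 2, and a particular parametric model may be easier. We do not address the cost of computing steps 2 and 3.

## 5. Proofs

Radial functions are identified with their profiles. For such a function $K$, we write $K_X$ for the matrix $(K(\|x_i-x_j\|))$. The symbol $\preceq$ is the positive semidefinite order.

### 5.1. Proof of theorem 1

We use the smoothness that isotropy imposes away from the origin, a phenomenon noted by Schoenberg (1938).

**Lemma 1.** *For $0<u<v$, one has $|C(u)-C(v)|\lesssim\{(v-u)/u\}^{1/2}$.*

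*Proof.* Restricting $S$ to a plane gives $C(u)=\int J_0(\omega u)\,\mu(d\omega)$, where $\mu\ge0$ has mass $C(0)$. Since $|J_0(t)|+|J_0'(t)|\lesssim t^{-1/2}$,
$$|J_0(\omega u)-J_0(\omega v)|\lesssim(\omega u)^{-1/2}\min\{1,\omega(v-u)\}\le\{(v-u)/u\}^{1/2}.\qquad\square$$

*Order of the stochastic error:* We may take $\beta=0$. Consider one transect of level $l$, with $p=p_l$. Put $c_m=\mathrm{Cov}(Y_i,Y_{i+m})$ and $\Delta_m=c_{m+1}-c_m$. By lemma 1 and (A2), $|\Delta_m|\lesssim(1+|m|)^{-1/2}$, whatever the spacing.

The difference between the Matheron estimators at lags $j+1$ and $j$ is
$$\frac Tp+\frac{Y_{p+j+1}^2-Y_{j+1}^2}{2p},\qquad T=\sum_{i=1}^pY_i(Y_{i+j}-Y_{i+j+1}).\tag{2}$$
With $w_m=(p-|m|)_+$, the Gaussian fourth moment formula gives
$$\mathrm{Var}\,T=\sum_mw_mc_m(\Delta_{m-1}-\Delta_m)+\sum_mw_m\Delta_{j+m}\Delta_{j-m}.$$
Summation by parts turns the first sum into $\sum_m\{w_{m+1}\Delta_m^2+(w_{m+1}-w_m)c_m\Delta_m\}$. Both sums are therefore $O(p\log k)$, and (2) has variance $O(p^{-1}\log k)$.

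The coefficients of the quadratic form (2) have bounded absolute sum. By (A3), its values on different transects thus have covariance $O(e^{-2R/M})=O(k^{-4})$. Averaging over the $k/p$ transects yields
$$\mathrm{Var}\{\hat\gamma_l((j+1)h_l)-\hat\gamma_l(jh_l)\}\lesssim k^{-1}\log k .$$

A Gaussian quadratic form deviates from its mean by more than $t$ standard deviations with probability at most $2e^{-ct}$, for an absolute $c>0$. With probability at least $1-k^{-2}$, all of these at most $kL$ differences are therefore within $O(k^{-1/2}\log^{3/2}k)$ of their means. Each non-zero term of (1) is one of them, and there are at most $L\lesssim\log k$ terms.

*Order of the bias:* The expectation of (1) is $\gamma(u_{l(u)})$. As $u/h_{l(u)}>k/2$, lemma 1 bounds the bias by $O(k^{-1/2})$. By (A3)–(A5), $\gamma$ varies by $O(1/k)$ on each of $(0,u_{\min}]$ and $[R/2,\infty)$. This proves the theorem. $\square$

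### 5.2. Proof of theorems 2(i) and 3(i)

Optimal designs exist by continuity and compactness. We first show that they have no large clusters.

**Lemma 2.** *Let $\gamma\in\mathcal G$. Deleting a site from any design increases $n\,\mathrm{AKV}$ by $O(1)$. An optimal $n$-site design has $O(1)$ sites in each cell.*

*Proof.* Let $P$ be the conditional covariance function of $S$ given the measurements on a design $X$. Adding a site $z$ lowers $n\,\mathrm{AKV}$ by
$$\frac{\int_DP(x,z)^2dx}{\tau+P(z,z)}.\tag{3}$$
By (A3), $\mathrm{Var}\int\phi S\lesssim\|\phi\|_2^2$ for $\phi\in L^2(D)$. The Cauchy–Schwarz inequality gives $\{\int\phi(x)P(x,z)dx\}^2\lesssim\|\phi\|_2^2P(z,z)$. Hence (3) is $\lesssim P(z,z)\le M$, which proves the first claim.

Now let $|X|\le n$. For a cell centre $z$, let $\phi_z$ be the $L^2$-normalized indicator of a small ball about $z$, of fixed radius, on which $C(\cdot-z)\ge1/(2M)$. Write $S=S(z)C(\cdot-z)/C(0)+S'$, with $S'$ independent of $S(z)$. Conditioning on $S'$ as well can only reduce variances, so
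$$\mathrm{Var}\Big[\int\phi_zS\,\Big|\,Y_X\Big]\gtrsim\Big\{1+\sum_iC(x_i-z)^2\Big\}^{-1}.$$
The braces sum to $O(n)$ over the $n$ centres. This variance is therefore bounded below for at least half of them. The $\phi_z$ are orthonormal, so $\iint_{D^2}P^2\gtrsim n$. Consequently (3) exceeds a constant $c_0>0$ for some $z\in D$.

Suppose that a cell contains $N_0$ sites of an optimal design. For any integer $j$, some subcube of side $1/j$ contains at least $N_0j^{-d}$ of them. Remove one of these and predict $S$ there by the average of the others. The error variance is $\lesssim j^{-\alpha}+(N_0j^{-d}-1)^{-1}$. If $j$, and then $N_0$, are large enough constants, the removal costs less than $c_0$. Moving that site would improve the design, a contradiction. $\square$

*Effect of replacing $\gamma$ by $\tilde\gamma$:* Consider designs with at most $n$ sites and $O(1)$ sites per cell. Put
$$\Sigma=\tau I+C_X,\qquad Fv=\sum_iv_iC(\cdot-x_i)\in L^2(D),\qquad\Lambda=F\Sigma^{-1},$$
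so that $\Lambda$ is the kriging operator. Tildes denote the same objects for $\tilde\gamma$. By (A2), (A3) and Schur's test, $\Sigma$, $\Sigma^{-1}$, $F$ and their counterparts have bounded operator norms.

Let $\varepsilon=k^{-1/2}(\log k)^{d+5/2}$. Since $\tau=\gamma(0+)$ and $C(u)=\gamma(\infty)-\gamma(u)$, on the event of theorem 1 we have
$$|\tilde\tau-\tau|\lesssim\varepsilon,\qquad|\tilde C(u)-C(u)|\lesssim\min\{k^{-1/2}\log^{5/2}k,\ e^{-u/M}\}.$$
Schur's test gives $\|\tilde\Sigma-\Sigma\|+\|\tilde F-F\|\lesssim\varepsilon$. As $\mathrm{AKV}=C(0)-n^{-1}\mathrm{tr}(\Sigma^{-1}F^*F)$, it follows that
$$\|\tilde\Lambda-\Lambda\|\lesssim\varepsilon,\qquad|\mathrm{AKV}(X,\tilde\gamma)-\mathrm{AKV}(X,\gamma)|\lesssim\varepsilon,\tag{4}$$
simultaneously for all such designs. Off that event, both left-hand sides are $O(1)$.

*Dependence between the stages:* Let $X'$ be the design observed in step 3, and condition on the measurements from the nested design. Let $U$ be the conditional mean of $S$. The prediction error has conditional mean
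$$(\hat\beta-\beta)(1-\tilde\Lambda\mathbf 1)+\tilde\Lambda U_{X'}-U.\tag{5}$$

Let $\chi^2$ be the squared Mahalanobis norm of the $N$ centred nested measurements, so that $E\chi^2=N$. By Cauchy–Schwarz, $\ell(U)^2\le\chi^2\,\mathrm{Var}\,\ell(S)$ for all linear functionals $\ell$ at once. Hence $\|U\|_2^2+\|U_{X'}\|^2\lesssim\chi^2$. Also $E(\hat\beta-\beta)^2\lesssim1/k$. The expected squared norm of (5) is thus $O(N+n/k)$.

The conditional covariance of $S$ is dominated by $C$. The integrated conditional variance of the prediction error is therefore at most
$$n\,\mathrm{AKV}(X',\gamma)+\|(\tilde\Lambda-\Lambda)\Sigma^{1/2}\|_{\mathrm{HS}}^2 .$$
By (4) and lemma 2,
$$\mathrm{MSE}(\gamma)\le E\,\mathrm{AKV}(X,\gamma)+O(N/n+\varepsilon^2).$$
This proves theorem 3(i).

For theorem 2(i), lemma 2 allows us to apply (4) to the optimal designs for both $\tilde\gamma$ and $\gamma$. We get $E\,\mathrm{AKV}(X,\gamma)\le\mathrm{AKV}^*(\gamma)+O(\varepsilon)$, and the choice $k\asymp n^{2/3}$ completes the proof. $\square$

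### 5.3. The cost of clustered sites

The lower bounds need variograms whose optimal designs can be identified. We regard the sites as particles interacting through a potential with narrow wells, as in work on crystallization (Theil, 2006).

From now on all lengths are multiplied by 10. Cells have side 10, and a site is clustered if another lies at distance less than 1.

Fix $\kappa\in(0,1/4]$ and put $J=[1,1+\kappa]$. A *molecule* is a non-empty set of sites whose mutual distances all lie in $J$. We take $\kappa$ so small that molecules have at most $d+1$ sites. This is possible because $d+2$ such sites would give $d+1$ difference vectors in $\mathbb R^d$ with Gram matrix close to the non-singular matrix $(I+\mathbf 1\mathbf 1^T)/2$.

Let $\varphi\ne0$ be smooth, radial, non-negative, positive definite and supported in the ball of radius $\kappa/8$. Put
$$\psi(x)=\int_0^1t\,\varphi(x/t)\,dt,\qquad g=\psi*\psi .$$
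Then $\psi\ge0$ is Lipschitz, $\psi(0)>0$, and $\hat\psi(\xi)=\int_0^1t^{d+1}\hat\varphi(t\xi)dt\gtrsim(1+\|\xi\|)^{-d-2}$. Thus $g$ vanishes beyond $\kappa/4$ and $g(0)-g(u)\lesssim u^2$. Moreover,

(∗) $g/4+\epsilon V$ is positive definite whenever $V$ is smooth, radial and compactly supported and $|\epsilon|$ is small enough.

We use $\beta=0$, $C=\delta K$ and $\tau=1-\delta K(0)$, where $K$ vanishes beyond 3. Then $\Sigma$ has unit diagonal. Writing $B=K*K$,
$$n\,\mathrm{AKV}(X,\gamma)\ge nC(0)-10^{-d}\delta^2G(X),\qquad G(X)=\mathrm{tr}(\Sigma^{-1}B_X),\tag{6}$$
with equality if all sites are at least 3 from the boundary of $D$. A single site has $G=a:=B(0)$. Let $e\ge a$ be the maximum of $G(X)/|X|$ over molecules.

**Lemma 3.** *Given $b_0>0$, there are $\eta_0,\delta_0,c>0$ with the following property. Let $K$ be continuous and radial, and suppose that*

- *$K$ vanishes beyond 3, $|K|\le1/b_0$, $B\ge b_0$ on $[0,3]$, and $K-g/2$ is positive definite;*
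- *$K\ge-\eta_0$ on $J$, $K\ge b_0$ on $[0,2+2\kappa]\setminus J$, and $K\ge0$ elsewhere.*

*Then, for $0<\delta\le\delta_0$ and every design $X$,*
$$G(X)\le|X|e-c\delta\nu(X).$$
*If $K\ge0$, then $e=a$.*

*Proof.* Divide space into boxes of fixed size, so small that $\psi(x-z)\ge\psi(0)/2$ for $x,z$ in the same box. Let $q>d$ be a constant to be chosen. Let $X_2$ consist of the sites in boxes with more than $q$ sites, and $X_1$ of the others. Subscripts 1 and 2 denote the corresponding matrix blocks. Implied constants in this proof do not depend on $q,\eta_0,\delta$, and $\delta q$ is taken small.

*Step 1: crowded boxes.* The rows of $K_{11}$ and $K_{21}$ have absolute sums $O(q)$. Hence $\Sigma_{11}^{-1}=I+O(\delta q)$ in the maximum row sum norm. Block inversion gives
$$G(X)-G(X_1)=\mathrm{tr}(\Sigma_{2|1}^{-1}B^\circ),\qquad B^\circ=HB_XH^T\succeq0,\quad H=(-\delta K_{21}\Sigma_{11}^{-1},\ I),$$
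where $\Sigma_{2|1}$ is the Schur complement. We have $B^\circ_{ij}=B_{ij}+O(\delta q)$ and
$$B^\circ_{ii}=a-2\delta\sum_{j\in X_1}K_{ij}B_{ij}+O(\delta^2q^2)\le a+O(\delta\eta_0q+\delta^2q^2).$$
Writing $K_X=\Phi\Phi^T$,
$$\Sigma_{2|1}=\tau I+\delta\Phi_2(I+\delta\tau^{-1}\Phi_1^T\Phi_1)^{-1}\Phi_2^T\succeq\tau I+\tfrac12\delta K_{22}.$$

We bound $K_{22}$ below by a matrix weighted inversely to local counts, in the spirit of Menezes *et al.* (2008). Put $n(z)=\sum_{i\in X_2}\psi(x_i-z)$ and, for $i,j\in X_2$,
$$T_{ij}=\frac12\int\min\{1,q/n(z)\}\,\psi(x_i-z)\psi(x_j-z)\,dz .$$
Then $0\preceq T\preceq g_{22}/2\preceq K_{22}$. The entries of $T$ are non-negative, and $B^\circ_{ij}\ge b_0/2$ wherever $T_{ij}\ne0$. The $i$th row sum of $T$ is $\frac12\int\psi(x_i-z)\min\{n(z),q\}dz$. This is $\asymp q$, because $n(z)\gtrsim q$ on the box of $x_i$.

In particular $\delta\|T\|\le1$, and so $\Sigma_{2|1}^{-1}\preceq\tau^{-1}I-\delta T/4$. For some $c_1,c_2>0$ we obtain
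$$G(X)-G(X_1)\le|X_2|\{a+c_1\delta(1+\eta_0q+\delta q^2)-c_2\delta q\}.$$
Choose $q$ large, and then $\eta_0$ and $\delta_0$ small. The right-hand side is then at most $|X_2|(a-\delta)$.

*Step 2: the remaining sites.* Hold $B_{11}$ fixed, and regard $G(X_1)$ as a function of the entries $K_{ij}$, $i<j$, of pairs at distance at most 3. While these entries are shrunk towards zero,
$$\frac{\partial G}{\partial K_{ij}}=-2\delta(\Sigma_{11}^{-1}B_{11}\Sigma_{11}^{-1})_{ij}=-2\delta\{B_{ij}+O(\delta q)\}.$$
Setting a positive entry to zero therefore raises $G$ by at least $b_0\delta K_{ij}$. Setting a negative entry to zero lowers it by $O(\delta\eta_0)$. Applied to a molecule, this shows that $e=a$ when $K\ge0$.

Call a site of $X_1$ *defective* if its distance to another site of $X_1$ lies in $[0,2+2\kappa]\setminus J$. Let $\nu_1$ be the number of defective sites, and set all off-diagonal entries involving them to zero. At least $\nu_1/2$ of these entries are $\ge b_0$, and $O(q\nu_1)$ are negative. For small $\eta_0$, $G$ rises by at least $b_0^2\delta\nu_1/4$.

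Among the other sites, being within distance $1+\kappa$ is an equivalence relation, and its classes are molecules. Entries between different classes are non-negative, so setting them to zero does not lower $G$. The matrix is now block diagonal, with molecules as blocks, and the resulting value of $G$ is at most $|X_1|e$.

Combining the two steps gives
$$G(X)\le|X|e-\delta|X_2|-b_0^2\delta\nu_1/4 .$$
A clustered site belongs to $X_2$, or is defective, or is a site of $X_1$ within distance 1 of a crowded box. Each crowded box accounts for $O(q)$ sites of the last kind, so there are $O(|X_2|)$ of them. $\square$

### 5.4. Proof of theorem 2(ii) and (iii)

We construct a family in which the optimal design changes abruptly, at a value of a parameter that only clustered sites can reveal. The final testing argument is the one that yields the exponent $1/3$ in partial monitoring (Cesa-Bianchi *et al.*, 2006).

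*The family:* Let $r_1=1+\kappa/4$ and $r_2=1+3\kappa/4$. Take a smooth radial $V\ge0$ vanishing exactly at $r_1$, at $r_2$ and on $[3,\infty)$. By making $V$ small enough on $[1,1+\kappa/2]$, while keeping it fixed outside $[1/2,r_2]$, we arrange that
$$\frac{g*V(r_1)}{V*V(r_1)}<\frac{g*V(r_2)}{V*V(r_2)}.$$
Rescaling $V$ preserves this inequality, so by (∗) we may assume that $g/4+V$ is positive definite.

Take a smooth radial $W\ge0$, supported in $J$, such that the two positive affine functions
$$\rho_l(t)=W(r_l)\{V*V(r_l)+2t\,g*V(r_l)\},\qquad l=1,2,$$
equal 1 at $t=3/2$. Their slopes then satisfy $\rho_1'<\rho_2'$. Define
$$K_t=tg+V-\eta W\quad(1\le t\le2),\qquad\delta=\eta^2 .$$
For small $\eta$, the function $g/4-\eta W$ is positive definite, and lemma 3 applies with a $b_0$ independent of $t$ and $\eta$. Once $\eta$ is fixed, the semivariograms $\gamma_t$ belong to $\mathcal G$ for all large $M$.

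*A corner of $e(t)$:* On $J$, the function $K_t$ does not depend on $t$, and $B_t=V*V+2t\,g*V+O(\eta)$. For a molecule $X$ with mutual distances $r_{ij}$, expanding $\Sigma^{-1}$ gives
$$\frac{G_t(X)/|X|-a_t}{\delta\eta}=\frac2{|X|}\sum_{i<j}\phi_t(r_{ij})+O(\eta),\qquad\phi_t=(W-V/\eta)B_t.\tag{7}$$
Both expansions also hold after differentiation in $t$.

Let $\eta\to0$; the following estimates are uniform in $t$. If $\phi_t(u)\ge0$, then $V(u)\le\eta W(u)$, so $u=r_l+o(1)$ for some $l$. In that case
$$\phi_t(u)=\rho_l(t)-B_t(u)V(u)/\eta+o(1).$$
Hence $\max_J\phi_t=\max(\rho_1,\rho_2)+o(1)$. If $\phi_t(u)$ is within $o(1)$ of this maximum, then $V(u)/\eta=o(1)$, and so $\partial_t\phi_t(u)=\rho_l'+o(1)$.

A regular simplex achieves $d\max_J\phi_t+O(\eta)$ in (7). An optimal molecule therefore has $d+1$ sites, and each of its edges maximizes $\phi_t$ to within $o(1)$. At such a molecule, the $t$-derivative of (7) is within $o(1)$ of a fixed finite set, indexed by the number of edges near $r_2$. It equals $d\rho_1'+o(1)$ at $t=5/4$ and $d\rho_2'+o(1)$ at $t=7/4$.

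Fix $\eta$ small. Wherever $e(t)$ is differentiable, its derivative is that of $G_t(X)/|X|$ at an optimal molecule. If $e$ were differentiable throughout $(1,2)$, the derivative of $e(t)-a_t$ would violate the intermediate value property. But $e$ is convex, being a maximum of convex quadratics. So there is $t_0\in(1,2)$ such that, for small $\epsilon>0$ and $t_\pm=t_0\pm\epsilon$,
$$e(t_+)+e(t_-)-2e(t_0)\gtrsim\epsilon.\tag{8}$$

*No design suits both sides:* For an $n$-site design, put $\mathcal D_t(X)=ne(t)-G_t(X)$. By lemma 3, $\mathcal D_t\gtrsim\nu$.

Since $0\le\hat g\le2\hat K_t\lesssim1$, each of the matrices $\pm\partial_t\Sigma$, $B_X$, $\partial_tB_X$ and $\partial_t^2B_X$ is dominated by a constant multiple of $\Sigma$, and the last three are positive semidefinite. Hence $|\partial_t^2G_t(X)|\lesssim n$ for every design. With (8) and $\mathcal D_{t_0}\ge0$, this gives
$$\mathcal D_{t_+}(X)+\mathcal D_{t_-}(X)\gtrsim n\epsilon\tag{9}$$
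for all $\epsilon$ below a constant.

Each site of a survey is chosen from earlier data and independent randomization. The conditional law of $Z$ given the data is therefore the same as for a fixed design. With $Z^*$ the simple kriging predictor, and in the original units,
$$\mathrm{MSE}(\gamma)=E\,\mathrm{AKV}(X,\gamma)+n^{-1}E\|\hat Z-Z^*\|_2^2.\tag{10}$$

Placing $\lfloor n/(d+1)\rfloor$ optimal molecules at the centres of different cells gives equality in (6), with $G\ge(n-d)e(t)$. Further sites can only help. Let $r$ now denote the larger of $1/n$ and any upper bound for the excess error over the family. By (6) and (10),
$$E_t\nu\lesssim E_t\mathcal D_t\lesssim nr.\tag{11}$$

Let TV be the total variation distance between the laws of $X$ under $t_+$ and $t_-$. By (9) and (11), $\epsilon(1-\mathrm{TV})\lesssim r$. If $r$ is below a small constant $r_0$, we may take $\epsilon$ to be a large constant multiple of $r$ and conclude that $\mathrm{TV}\ge1/2$. In particular, the survey is not one-stage.

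*Information in the clustered sites:* Split $S$ into independent fields with covariances $\delta(g/2+V-\eta W)$ and $\delta(t-1/2)g$. Revealing the first field and the randomization can only increase the Kullback–Leibler divergence KL between $t_+$ and $t_-$. Let $y$ denote the measurements with the first field subtracted. Up to terms free of $t$, the log-likelihood is
$$\ell(t)=-\tfrac12\log\det\Gamma_t-\tfrac12y^T\Gamma_t^{-1}y,\qquad\Gamma_t=\tau_tI+\delta(t-\tfrac12)g_X .$$

The diagonal of $\Gamma_t$ is free of $t$, and each unclustered site forms its own block. Only the block of the set $A$ of clustered sites depends on $t$. Also $\Gamma_t$ is affine in $t$, and $\pm\partial_t\Gamma_t$ and $\Gamma_{t_+}$ are dominated by constant multiples of $\Gamma_t$. Therefore
$$-\ell''(t)\lesssim y_A^T(\Gamma_{t_+})_{AA}^{-1}\,y_A=\sum_{i\in A}\zeta_i^2 .$$
Here $\zeta_1,\dots,\zeta_n$ are the standardized innovations, which are independent $N(0,1)$ variables under $t_+$.

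The score $\ell'(t_+)$ has mean zero under $t_+$. Taylor's formula and truncation of each $\zeta_i^2$ at $4\log n$ give
$$\mathrm{KL}\lesssim\epsilon^2(1+\log n\cdot E_{t_+}\nu).$$
Pinsker's inequality gives $\mathrm{KL}\ge1/2$. Hence $E_{t_+}\nu\gtrsim1/(r^2\log n)$ if $r_0$ is small enough. Together with (11), this proves (ii) and then (iii). $\square$

### 5.5. Proof of theorem 3(ii) and (iii)

Keep $V$ as above. Let $\chi\ge0$ be a non-zero smooth radial function with compact support in $\{0<\|x\|<1/2\}$, so small that $g\pm\chi$ are positive definite. Let $\Omega$ be the characteristic function of the uniform law on the unit sphere. We use two families indexed by $\theta\in[0,1]^m$:

- (a) $K_\theta=2g+V+b\,\theta_1\chi$, with $m=1$ and $b^2=1/(1+\nu)$;
- (b) $K_\theta(u)=2g(u)+V(u)+m^{-1-\alpha}\sum_{j=1}^m\{g(u)+\theta_j\chi(u)\}\Omega((m+j)u)$, with $m=\lceil n^{1/(2s+1)}\rceil$ and $b^2=m^{-s-1}$.

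The last term in (b) is positive definite, is $O(m^{-\alpha})$, and is supported where $V$ is bounded below. It differs from its value at zero by $O(m^{-\alpha}\min\{1,m^2u^2\})=O(u^\alpha)$. For large $n$, both families are therefore non-negative and satisfy lemma 3 uniformly. For a fixed small $\delta$, they lie in $\mathcal G$ when $M\ge M_0$.

The grid has $G(X_0)=na=ne$, with equality in (6). Hence
$$\mathrm{AKV}(X,\gamma_\theta)-\mathrm{AKV}(X_0,\gamma_\theta)\gtrsim\nu/n.\tag{12}$$

*Properties of the perturbations:* Put $f_j=\partial K_\theta/\partial\theta_j$. In both families,
$$\|f_j\|_\infty\lesssim b,\qquad\|f_j\|_2\gtrsim b,\qquad\Big\|\sum_ja_jf_j\Big\|_2^2\lesssim b^2\sum_ja_j^2.\tag{13}$$
For (b), these follow from the expansion
$$\Omega(t)=c_dt^{-(d-1)/2}\{\cos(t-(d-1)\pi/4)+O(1/t)\},$$
the Riemann–Lebesgue lemma, and the orthogonality of distinct integer frequencies on $[0,2\pi]$.

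The matrix $\partial_j\Sigma=\delta(f_j)_X$ is supported on $A\times A$, where $A$ is again the set of clustered sites. Moreover,
$$\|\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}\|_{\mathrm{HS}}^2\lesssim b^2\nu.\tag{14}$$
In (a), this matrix has rank at most $\nu$ and norm at most $2b$. In (b), under the hypothesis of part (iii), $\partial_j\Sigma$ has at most $Q\nu$ non-zero entries, each $O(b)$.

*Order of the estimation error:* We use the van Trees argument with data-dependent directions (see Gill & Levit, 1995). Give the $\theta_j$ independent priors with density $2\sin^2(\pi t)$ on $[0,1]$. Let $S_j$ be the derivative in $\theta_j$ of the joint log-density of $(\theta,Y)$, and put
$$H_j=\sum_{i\notin A}Y_if_j(\cdot-x_i).$$

We have $Z^*=\delta\sum_iv_iK_\theta(\cdot-x_i)$, where $v=\Sigma^{-1}Y$. The derivative $\partial_jv=-\Sigma^{-1}(\partial_j\Sigma)v$ is a linear function of $v_A$. Since $E(vY^T\mid\theta)=I$, it is uncorrelated with $H_j$. Integration by parts in $\theta_j$ thus gives
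$$E\Big\langle\sum_jS_jH_j,\ \hat Z-Z^*\Big\rangle=\sum_jE\langle H_j,\partial_jZ^*\rangle=\delta\sum_j\sum_{i\notin A}\int_Df_j(x-x_i)^2dx\gtrsim m(n-\nu)b^2 .$$
The last step uses that $D$ contains an orthant of the support of each $f_j(\cdot-x_i)$.

The summands of $H_j$ have disjoint supports. By (13), (14) and the equivalence of the second and fourth moments of Gaussian quadratic forms,
$$E\Big\|\sum_jS_jH_j\Big\|_2^2\lesssim b^2\sum_jE(S_j^2\|Y\|^2)\lesssim b^2mn(1+b^2\nu).$$
If $\nu\le n/2$, the Cauchy–Schwarz inequality yields $n^{-1}E\|\hat Z-Z^*\|_2^2\gtrsim mb^2/(1+b^2\nu)$. By (10) and (12), the supremum in the theorem is
$$\gtrsim\frac\nu n+\frac{mb^2}{1+b^2\nu}.$$
If $\nu>n/2$, the same bound follows from (12) alone.

Family (a) now gives (ii). For family (b), the second term is $\gtrsim m^{-s}$ if $\nu\le m^{s+1}$, and the first is $\gtrsim m^{-s}$ otherwise. This gives (iii). $\square$
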